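# Online facility location: A short proof of the regret bounds for stores on wheels

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cao, Qi and Zhang bound the regret of two algorithms that locate mobile stores while learning demand. We give one short, self-contained proof of both bounds. It integrates the least-squares loss to obtain the confidence set, and uses a single Rayleigh quotient to turn each day's regret into growth of a determinant. For the faster algorithm, the proof halves one term of the original bound and removes the maximal daily profit from another. Under the original concave-cost assumption, we also give a reflection argument that yields the same orders of regret without optimism, a Lipschitz bound, or a potential argument.

**Keywords:** Mobile retail, facility location, contextual bandits, continuous approximation, regret analysis

## 1 Introduction

A store on wheels can open somewhere new every morning. Each layout earns money and produces sales data, so a retailer can learn demand while serving it. Cao, Qi and Zhang (2025), hereafter CQZ, study this problem by combining continuous approximation (CA) with optimistic learning. Their main result, Theorem 3, bounds the regret of an algorithm called CA-O Faster Learning. Their Theorem 2 does the same for its exact counterpart, CA-O Learning. The proofs use eleven lemmas and a separate approximation theorem. Two features of the problem explain much of this length.

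**Many observations per day.** Every store reports its own sales. CQZ assign each store a confidence width and then control the sum of the widths over stores and days.

**Two approximations.** Layouts come from a continuous model, and the faster algorithm also linearizes that model's optimal value. Both errors must be carried through the analysis.

We make two contributions.

I. *A short proof at full strength.* Theorem 1 gives both bounds, for the same algorithms, radius, exploration length and failure probabilities. It rests on three short lemmas.

   a) We follow the parameter error alone. Its Rayleigh quotient replaces the store-by-store widths and the elliptical potential lemma.

   b) One Gaussian integral of the loss replaces the normal equations, the noise vector and its self-normalized bound.

   c) One Taylor inequality handles every approximation error, so a single argument covers both algorithms.

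II. *A proof without optimism.* With concave costs, Theorem 2 shows that every choice from the confidence set has low regret after exploration. The proof compares three collinear parameters. It removes one term of the original bound and loses at most a factor $3/2$ on the rest.

Beyond calculus, linear algebra and basic probability, we use only the inequalities of Ville and Golden–Thompson.

Section 2 discusses earlier work. Sections 3 and 4 recall the model and the algorithms. Section 5 states the results, Section 6 concludes, and Appendix A contains all proofs.

## 2 Literature review

**Continuous approximation.** Ouyang and Daganzo (2006) compare a continuous design with a discrete one through an intermediate step function. CQZ quantify this comparison using the sharpened Jensen inequality of Liao and Berg (2019). Our Lemma 1 keeps their decomposition and proves the estimates directly.

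**Optimistic algorithms.** Combining optimism with determinant growth is standard (Dani et al. 2008, Abbasi-Yadkori et al. 2011), and Theorem 1 keeps that outline. The closest analysis besides CQZ is that of Baumgärtner et al. (2026), who treat vector observations and Lipschitz losses. Their Theorem 2 has the form of our Theorem 1(I), including its maximum of two constants. It relies on an external confidence theorem and a matrix potential lemma, and it assumes exact optimization. The comparison of a Rayleigh quotient with a determinant ratio is due to Abbasi-Yadkori et al. (2011), who use it to study infrequent policy updates. We apply it to the regret itself.

**Concentration.** Lemma 2 uses the likelihood-mixing idea found in Flynn et al. (2023) and Kirschner et al. (2025). For the exploration phase, CQZ invoke the matrix Chernoff theorem of Tropp (2012), which rests on Lieb's concavity theorem. The earlier and simpler argument of Ahlswede and Winter (2002) gives the same constant here, and we include it in Lemma 3. Neither method is new.

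**Regret without optimism.** In linear bandits with curved action sets, regret is quadratic in the parameter error. Rusmevichientong and Tsitsiklis (2010) exploit this fact, as do Abeille et al. (2025), Güçlü et al. (2026) and Ben Yahmed et al. (2026). Their arguments use actions that are exactly optimal for the selected parameter, which a discretized layout is not. Theorem 2 handles this with the idea behind Glaeser's (1963) inequality: a nonnegative function of bounded curvature cannot rise quickly from a point where it is small.

## 3 The model of mobile retail stores

### 3.1 Formulation

On day $t=1,\dots,T$, the retailer sees a context $W_t$ on a region $\mathcal X_t\subseteq\mathcal X$ and chooses a layout $A_t$. The layout divides $\mathcal X_t$ into $N_t$ cells $\mathcal X_{tj}$, one per store.

**Demand.** The demand density is $\rho_\theta(x)=\theta^\top\kappa(A_t,W_t(x))$, and the true parameter $\theta^*\in\mathbb R^d$ is unknown. Store $j$ has mean sales $g_{tj}^\top\theta$, where $g_{tj}=\int_{\mathcal X_{tj}}\kappa(A_t,W_t(x))\,dx$. Let $G_t$ be the matrix with rows $g_{tj}^\top$, and put $Z_t=G_t^\top G_t$. The retailer observes

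$$Y_t=G_t\theta^*+\epsilon_t .$$

The history just before this observation, including $W_t$ and $A_t$, is $\mathcal H_t$.

**Profit.** A layout $A$ with cells $\mathcal X_j$ and vectors $g_j$ has expected profit

$$r_t(A,\theta)=\sum_j\Big(\bar r\,g_j^\top\theta-\int_{\mathcal X_j}(\varphi^i+\varphi^f)\big(g_j^\top\theta,\mathcal X_j;W_t(x)\big)\,dx\Big).\tag{1}$$

Here $\bar r$ is revenue per customer, and $\varphi^i,\varphi^f$ are the replenishment and facility cost densities.

### 3.2 Continuous approximation

The CA model assigns a profit density $\psi_{t,\theta}(z,x)$ to a point $x$ whose cell has area $z>0$. Let $z_t^*(x;\theta)$ maximize it over $z$, and define the optimal CA value

$$F_t(\theta)=\int_{\mathcal X_t}\psi_{t,\theta}\big(z_t^*(x;\theta),x\big)\,dx .$$

A discretization procedure turns $z_t^*(\cdot\,;\theta)$ into a layout, which we call $a_t(\theta)$.

## 4 The two learning algorithms

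Fix $\lambda>0$ and $\delta\in(0,1)$. Write $\|\cdot\|$ for the Euclidean or operator norm, and $\|u\|_V^2=u^\top Vu$. Define

$$\ell_t(\theta)=\lambda\|\theta\|^2+\sum_{s<t}\|Y_s-G_s\theta\|^2,\qquad \hat\theta_t=\arg\min_{\theta\in\mathbb R^d}\ell_t(\theta),\qquad V_t=\lambda I+\sum_{s<t}Z_s .$$

With the constants $\sigma,\beta_\Theta,\beta_\kappa$ of Section 5.2, put

$$K=|\mathcal X|^2\beta_\kappa^2,\qquad \Gamma_t=d\log\Big(1+\frac{tK}{d\lambda}\Big),\qquad \gamma_t=\sqrt\lambda\,\beta_\Theta+\sigma\sqrt{2\log(1/\delta)+\Gamma_{t-1}} .$$

The confidence set is $\Theta_t=\{\theta:\|\theta-\hat\theta_t\|_{V_t}\le\gamma_t\}$.

Both algorithms explore for $t_0$ days. On each later day they select $\theta_t\in\Theta_t$ and play $A_t=a_t(\theta_t)$.

- **CA-O Learning** selects a maximizer of $F_t$ over $\Theta_t$.
- **CA-O Faster Learning** selects a maximizer of $F_t(\hat\theta_t)+\nabla F_t(\hat\theta_t)^\top(\theta-\hat\theta_t)$ over $\Theta_t$.

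## 5 Regret analysis

As in CQZ, the benchmark is the layout built from the true parameter:

$$\mathsf{Regret}(T)=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=r_t(a_t(\theta^*),\theta^*)-r_t(A_t,\theta^*).$$

The assumptions below hold on a convex set $\Theta$. It contains $\theta^*$, the selected points $\theta_t$ and, for the faster algorithm, the estimates $\hat\theta_t$ with $t>t_0$. The proofs of CQZ use their set $\Theta$ in the same way.

### 5.1 CA gap analysis

Consider a cell $\mathcal X_j$ of a layout produced by discretization, and any $\theta\in\Theta$. Let $P_j$ be its term in (1). Let $S_j=\int_{\mathcal X_j}\psi_{t,\theta}(|\mathcal X_j|,x)\,dx$ be the CA profit at the cell's actual area. Finally, let $Q_j=|\mathcal X_j|\rho_\theta(X)$ be the local sales figure at a uniform point $X$ of the cell, so that $\mathbb EQ_j=g_j^\top\theta$.

**Assumption 1 (Cost structure).**

(I) There are a random trip distance $D_j$, independent of $Q_j$, and a profit density $c_j(q,y)$, neither depending on $\theta$, such that

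$$P_j=|\mathcal X_j|\,c_j(\mathbb EQ_j,\mathbb ED_j),\qquad S_j=|\mathcal X_j|\,\mathbb E\,c_j(Q_j,D_j).$$

(II) The second derivatives satisfy $|\partial_q^2c_j|\le\eta^\rho$ and $|\partial_y^2c_j|\le\eta^i$.

(III) On each cell of $a_t(\theta)$, we have $|\partial_z^2\psi_{t,\theta}(z,x)|\le\eta^\psi\rho_\theta(x)$ for $z$ between $z_t^*(x;\theta)$ and $|\mathcal X_j|$.

This is how CQZ use their Assumptions 1(I), 1(II) and 2 in their Appendix C.1. There, $c_j$ is an affine function of sales minus the replenishment cost. The identities in (I) are idealizations of the geometry, and we adopt them as hypotheses.

We say that *costs are concave* if each $c_j$ is convex in each argument. This is their Assumption 1(III). It is a hypothesis of both their regret theorems, but our Theorem 1 does not need it.

Define

$$\beta_{\mathsf{CA}}=\sup\ \frac12\sum_j\Big(\eta^\psi\!\int_{\mathcal X_j}\!\big(z_t^*(x;\theta)-|\mathcal X_j|\big)^2\rho_\theta(x)\,dx+\eta^i|\mathcal X_j|\operatorname{Var}D_j+\eta^\rho|\mathcal X_j|\operatorname{Var}Q_j\Big).$$

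The supremum is over days, contexts and $\theta\in\Theta$, and the cells are those of $a_t(\theta)$. The three terms are the three variances of CQZ, normalized as their equations (18), (22) and (23) require. CQZ take the larger supremum over all partitions.

**Lemma 1 (CA gap).** *Let Assumption 1 hold.*

*(I) For every $\theta\in\Theta$, we have $|F_t(\theta)-r_t(a_t(\theta),\theta)|\le\beta_{\mathsf{CA}}$.*

*(II) If costs are concave, then for every $\theta'\in\Theta$ the function $r_t(a_t(\theta'),\cdot)$ is convex and at most $F_t$ on $\Theta$.*

Assumption 1 enters the regret analysis only through this lemma. Our theorems therefore remain true with any other valid bound on the gap in place of $\beta_{\mathsf{CA}}$.

### 5.2 Regret of the learning algorithms

**Assumption 2 (Sub-Gaussian noise).** For some $\sigma>0$ and all $v\in\mathbb R^{N_t}$, we have $\mathbb E[\exp(v^\top\epsilon_t)\mid\mathcal H_t]\le\exp(\sigma^2\|v\|^2/2)$.

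**Assumption 3 (Boundedness).**

(I) $\Delta_t\le r_{\max}$, where $r_{\max}\ge1$.

(II) $\|\nabla^2F_t\|\le\hbar_f$ on $\Theta$.

(III) $N_t\le N_{\max}$, $\|\theta^*\|\le\beta_\Theta$ and $\|\kappa\|\le\beta_\kappa$.

(IV) $\varphi^i$ and $\varphi^f$ are Lipschitz in sales, with constants $\alpha_i$ and $\alpha_f$.

**Assumption 4 (Diverse exploration).** For some $\underline\lambda>0$ and all $t\le t_0$, we have $\mathbb E[Z_t\mid Z_1,\dots,Z_{t-1}]\succeq\underline\lambda I$.

**Remark.** These are Assumptions 3–5 of CQZ, in the form their proofs require. Three points are implicit there.

- They state sub-Gaussianity store by store, but the proof of their Lemma 7 uses the joint form. The two agree when the noise is conditionally independent across stores.
- They define $r_{\max}$ as the largest daily profit and use it to bound daily regret. This is valid when expected profits are nonnegative.
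- Their use of Tropp's theorem takes exploration days to be independent. Assumption 4 covers that case.

Assumption 3 has two immediate consequences. First, $\operatorname{tr}Z_t=\sum_j\|g_{tj}\|^2\le(\sum_j|\mathcal X_{tj}|\beta_\kappa)^2\le K$. Together with the arithmetic–geometric mean inequality for eigenvalues, this gives

$$Z_t\preceq KI,\qquad \log\det(V_{t+1}/\lambda)\le\Gamma_t.\tag{2}$$

Second, each term of (1) is Lipschitz in sales with constant $L_r=\bar r+|\mathcal X|(\alpha_i+\alpha_f)$. By Cauchy–Schwarz,

$$|r_t(A_t,\theta)-r_t(A_t,\theta^*)|\le L_r\sqrt{N_{\max}}\,\|G_t(\theta-\theta^*)\|.\tag{3}$$

The next two lemmas contain all the probability in the analysis.

**Lemma 2 (Confidence).** *Under Assumptions 2 and 3, with probability at least $1-\delta$, we have $\theta^*\in\Theta_t$ for all $t\le T$.*

Put $k_\delta=\delta+(1-\delta)\log(1-\delta)$. The exploration length of CQZ, rounded up to an integer, is

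$$t_0^F=\Big\lceil\max\Big\{\frac{\sqrt T}{(1-\delta)\underline\lambda},\ \frac{K\log(d/\delta)}{k_\delta\,\underline\lambda}\Big\}\Big\rceil .$$

**Lemma 3 (Exploration).** *Let Assumptions 3 and 4 hold, with $t_0=t_0^F$ and $\delta\le1/2$. With probability at least $1-\delta$, we have $V_t\succeq\max\{\sqrt T,K\}\,I$ for all $t>t_0$.*

On these events the argument is deterministic. A day of large regret must multiply $\det V_t$ by a large factor, and (2) limits the product of these factors.

**Theorem 1 (Regret of both algorithms).** *Let Assumptions 1–3 hold, and put $C=2L_r\gamma_T\sqrt{N_{\max}}$.*

*(I) With probability at least $1-\delta$, CA-O Learning satisfies*

$$\mathsf{Regret}(T)\le r_{\max}t_0+\max\{r_{\max},C\}\sqrt{2T\Gamma_T}+2\beta_{\mathsf{CA}}T .$$

*(II) Let Assumption 4 also hold, with $t_0=t_0^F$. With probability at least $1-2\delta$, CA-O Faster Learning satisfies*

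$$\mathsf{Regret}(T)\le r_{\max}t_0^F+C\sqrt{2T\Gamma_T}+\hbar_f\gamma_T^2\sqrt T+2\beta_{\mathsf{CA}}T .$$

In this notation, the bound in Theorem 3 of CQZ is

$$r_{\max}t_0^F+r_{\max}C\sqrt{2T\Gamma_T}+2\hbar_f\gamma_T^2\sqrt T+2\beta_{\mathsf{CA}}T.\tag{4}$$

Since $r_{\max}\ge1$, part (II) implies it term by term.

Their Theorem 2 is part (I) with $r_{\max}C$ in place of the maximum, so it follows whenever $C\ge1$. Their proof also needs this condition: it moves $2L_r\gamma_T$ outside a minimum with $r_{\max}$, which presupposes $2L_r\gamma_T\ge1$.

To see why the condition matters, take noiseless sales, $t_0=0$, $T=1$ and $\sigma^2=\lambda\to0$. The set $\Theta_1$ stays fixed while $C\sqrt{\Gamma_1}\to0$. The unrestricted bound would thus place a layout chosen without any data within $2\beta_{\mathsf{CA}}$ of the benchmark on every instance. Part (I) holds for all $C$.

### 5.3 Regret without optimism

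When costs are concave, the shortfall $F_t-r_t(A_t,\cdot)$ is nonnegative, is small at $\theta_t$, and has curvature at most $\hbar_f$. If it were large at $\theta^*$, it would be negative at a point on the opposite side of $\theta_t$. This observation replaces the whole deterministic part of the proof of Theorem 1(II).

**Theorem 2 (Regret of any selection rule).** *Let Assumptions 1–4 hold, with concave costs and $t_0=t_0^F$. Let $\omega>0$, and suppose that $\Theta$ contains the closed ball of radius $2(1+\omega)\gamma_TT^{-1/4}$ about $\theta^*$. For any rule that selects $\theta_t\in\Theta_t$, with probability at least $1-2\delta$,*

$$\mathsf{Regret}(T)\le r_{\max}t_0^F+2(1+\omega)\hbar_f\gamma_T^2\sqrt T+(1+1/\omega)\beta_{\mathsf{CA}}T .$$

The second term of (4) is gone, and with it $L_r$ and $N_{\max}$. The ball condition holds for all large $T$ if $\theta^*$ is interior to $\Theta$. The last two terms compare with those of (4) as follows.

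- With $\omega=1/2$, they are $3/2$ times as large.
- With $\omega=2$, their sum is no larger once $\beta_{\mathsf{CA}}\sqrt T\ge8\hbar_f\gamma_T^2$.
- If $\beta_{\mathsf{CA}}=0$, they agree in the limit $\omega\to0$.

Theorem 2 does not recover the constants of (4) for every $T$. That claim rests on Theorem 1.

## 6 Conclusion

Both regret bounds of CQZ follow from a Taylor estimate, two short exponential-moment calculations and one Rayleigh quotient. With concave costs, the exploration phase of CA-O Faster Learning already secures the same orders of regret. The guarantee then covers every selection from the confidence set, including the plain estimate $\hat\theta_t$.

## A Proofs in Section 5

We use two classical inequalities.

- **Ville (1939).** If $(M_t)_{t\ge1}$ is a nonnegative supermartingale and $M_1>0$ is constant, then $\mathbb P(\sup_tM_t\ge M_1/\delta)\le\delta$.
- **Golden (1965), Thompson (1965).** Real symmetric matrices satisfy $\operatorname{tr}e^{B+B'}\le\operatorname{tr}(e^Be^{B'})$.

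We also use Taylor's inequality. If $\|\nabla^2f\|\le\eta$ on the segment from $x$ to $y$, then

$$|f(y)-f(x)-\nabla f(x)^\top(y-x)|\le\tfrac\eta2\|y-x\|^2.\tag{5}$$

### A.1 Proofs in Section 5.1

**Proof of Lemma 1.** For a cell $\mathcal X_j$, let $O_j=\int_{\mathcal X_j}\psi_{t,\theta}(z_t^*(x;\theta),x)\,dx$. Then $F_t(\theta)=\sum_jO_j$, and $S_j\le O_j$ by the definition of $z_t^*$.

(I) Take the cells of $a_t(\theta)$. Since $\partial_z\psi_{t,\theta}$ vanishes at $z_t^*$, inequality (5) gives

$$0\le O_j-S_j\le\frac{\eta^\psi}2\int_{\mathcal X_j}\big(z_t^*-|\mathcal X_j|\big)^2\rho_\theta\,dx .$$

For a real random variable $U$, averaging (5) with $x=\mathbb EU$ and $y=U$ gives $|\mathbb Ef(U)-f(\mathbb EU)|\le\frac\eta2\operatorname{Var}U$. Apply this to $Q_j$ with $D_j$ fixed, and then to $D_j$ with sales fixed at $\mathbb EQ_j$. We obtain

$$|S_j-P_j|\le\tfrac12|\mathcal X_j|\big(\eta^\rho\operatorname{Var}Q_j+\eta^i\operatorname{Var}D_j\big).$$

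Add the two estimates and sum over $j$.

(II) Take the cells of $a_t(\theta')$. Each $P_j=|\mathcal X_j|\,c_j(g_j^\top\theta,\mathbb ED_j)$ is convex in $\theta$. Jensen's inequality in each variable gives $P_j\le S_j\le O_j$. Sum over $j$. □

### A.2 Proofs in Section 5.2

**Proof of Lemma 2.** Define

$$M_t=\Big(\frac{\lambda}{2\pi\sigma^2}\Big)^{d/2}\int_{\mathbb R^d}\exp\Big(\frac{\ell_t(\theta^*)-\ell_t(\theta)}{2\sigma^2}\Big)\,d\theta .$$

From day $t$ to day $t+1$, the integrand is multiplied by $\exp(v^\top\epsilon_t-\sigma^2\|v\|^2/2)$, where $v=G_t(\theta-\theta^*)/\sigma^2$ is $\mathcal H_t$-measurable. By Assumption 2 and Tonelli's theorem, $(M_t)$ is a nonnegative supermartingale.

Since $\ell_t(\theta)=\ell_t(\hat\theta_t)+\|\theta-\hat\theta_t\|_{V_t}^2$, the integral is Gaussian, and

$$M_t=\det(V_t/\lambda)^{-1/2}\exp\Big(\frac{\|\theta^*-\hat\theta_t\|_{V_t}^2}{2\sigma^2}\Big),\qquad M_1=\exp\Big(\frac{\lambda\|\theta^*\|^2}{2\sigma^2}\Big).$$

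By Ville's inequality, with probability at least $1-\delta$ we have $M_t\le M_1/\delta$ for all $t$. Taking logarithms and using (2) gives

$$\|\theta^*-\hat\theta_t\|_{V_t}^2\le\lambda\beta_\Theta^2+\sigma^2\big(2\log(1/\delta)+\Gamma_{t-1}\big)\le\gamma_t^2 .\qquad\square$$

**Proof of Lemma 3.** Put $m=t_0\underline\lambda/K$, and choose $b>0$ with $e^{-bK}=1-\delta$. Convexity of $e^{-bx}$ on $[0,K]$ gives $e^{-bZ_t}\preceq I-\delta Z_t/K$. For $t\le t_0$, Golden–Thompson and Assumption 4 then give

$$\mathbb E\operatorname{tr}e^{-bV_{t+1}}\le\mathbb E\operatorname{tr}\big(e^{-bV_t}(I-\delta Z_t/K)\big)\le e^{-\delta\underline\lambda/K}\,\mathbb E\operatorname{tr}e^{-bV_t}.$$

Hence $\mathbb E\operatorname{tr}e^{-bV_{t_0+1}}\le de^{-\delta m}$. If $V_{t_0+1}$ has an eigenvalue below $(1-\delta)mK$, this trace exceeds $(1-\delta)^{(1-\delta)m}$. By Markov's inequality, that event has probability at most $de^{-k_\delta m}\le\delta$.

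The definition of $t_0^F$ gives $(1-\delta)mK\ge\sqrt T$. Also $0<k_\delta\le\delta^2\le1/4$, so $m\ge4\log2>2$ and $(1-\delta)mK\ge K$. Finally, $V_t\succeq V_{t_0+1}$ for all $t>t_0$. □

**Proof of Theorem 1.** We may assume $t_0<T$, and in part (II) also $\delta<1/2$, since otherwise the claim is trivial. Work on the event of Lemma 2, intersected in part (II) with that of Lemma 3. Define

$$(\varepsilon,B)=\big(0,\ \max\{r_{\max},C\}\big)\ \text{ in (I)},\qquad (\varepsilon,B)=\big(\hbar_f\gamma_T^2/\sqrt T,\ C\big)\ \text{ in (II)}.$$

Fix $t>t_0$ and put $u=\theta_t-\theta^*$. Both points lie in $\Theta_t$, so $\|u\|_{V_t}\le2\gamma_T$.

*Step 1: $F_t(\theta^*)\le F_t(\theta_t)+\varepsilon$.* In (I), this follows from the choice of $\theta_t$. In (II), both points lie within Euclidean distance $\gamma_TT^{-1/4}$ of $\hat\theta_t$. By (5), $F_t$ differs from its linearization by at most $\varepsilon/2$ at each of them. The linearization is at least as large at $\theta_t$ as at $\theta^*$, which proves the claim.

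*Step 2: one day's regret.* Let $e_t=\max\{0,\Delta_t-\varepsilon-2\beta_{\mathsf{CA}}\}$. Applying Lemma 1(I) to both sides of Step 1 gives

$$r_t(a_t(\theta^*),\theta^*)\le r_t(A_t,\theta_t)+\varepsilon+2\beta_{\mathsf{CA}} .$$

Subtract $r_t(A_t,\theta^*)$ and use (3). If $u\ne0$, this yields

$$e_t\le L_r\sqrt{N_{\max}}\,\|G_tu\|\le B\,\frac{\|G_tu\|}{\|u\|_{V_t}},\tag{6}$$

and if $u=0$ it yields $e_t=0$. Moreover, $e_t\le B$. In (I) this holds because $e_t\le r_{\max}$. In (II) it follows from (6), because $Z_t\preceq KI\preceq V_t$.

*Step 3: regret increases the determinant.* All eigenvalues of $V_t^{-1/2}V_{t+1}V_t^{-1/2}$ are at least $1$. Its determinant is therefore at least its largest eigenvalue, and hence at least its Rayleigh quotient at $V_t^{1/2}u$. When $e_t>0$, we get

$$\frac{\det V_{t+1}}{\det V_t}\ \ge\ \frac{\|u\|_{V_{t+1}}^2}{\|u\|_{V_t}^2}\ =\ 1+\frac{\|G_tu\|^2}{\|u\|_{V_t}^2}\ \ge\ 1+\frac{e_t^2}{B^2}\ \ge\ \exp\Big(\frac{e_t^2}{2B^2}\Big).$$

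The last step uses $1+x\ge e^{x/2}$ on $[0,1]$. When $e_t=0$, the determinant ratio is still at least $1$.

Multiplying over $t>t_0$ and using (2) gives $\sum_te_t^2\le2B^2\Gamma_T$. By Cauchy–Schwarz, $\sum_te_t\le B\sqrt{2T\Gamma_T}$. Each exploration day costs at most $r_{\max}$, so

$$\mathsf{Regret}(T)\le r_{\max}t_0+B\sqrt{2T\Gamma_T}+(\varepsilon+2\beta_{\mathsf{CA}})T .$$

This proves both parts. □

### A.3 Proofs in Section 5.3

**Proof of Theorem 2.** Again assume $t_0<T$ and $\delta<1/2$, and work on the events of Lemmas 2 and 3. Fix $t>t_0$ and put $u=\theta_t-\theta^*$, so that $\|u\|^2\le4\gamma_T^2/\sqrt T$.

Let $H(\theta)=F_t(\theta)-r_t(A_t,\theta)$. Lemma 1 gives

$$H\ge0\ \text{ on }\Theta,\qquad H(\theta_t)\le\beta_{\mathsf{CA}},\qquad \Delta_t\le H(\theta^*).$$

The function $H(\theta)-\frac{\hbar_f}2\|\theta-\theta_t\|^2$ is concave on $\Theta$, because $\nabla^2F_t\preceq\hbar_fI$ and $r_t(A_t,\cdot)$ is convex.

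The reflected point $\theta'=\theta_t+\omega u$ lies in $\Theta$ by the ball condition, and $(1+\omega)\theta_t=\omega\theta^*+\theta'$. Concavity therefore gives

$$(1+\omega)H(\theta_t)\ \ge\ \omega\Big(H(\theta^*)-\frac{\hbar_f}2\|u\|^2\Big)+H(\theta')-\frac{\hbar_f}2\omega^2\|u\|^2 .$$

Drop the nonnegative term $H(\theta')$ and divide by $\omega$ to obtain

$$\Delta_t\le H(\theta^*)\le\Big(1+\frac1\omega\Big)\beta_{\mathsf{CA}}+\frac{2(1+\omega)\hbar_f\gamma_T^2}{\sqrt T}.$$

Sum over $t>t_0$ and add $r_{\max}t_0^F$. □

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In Advances in Neural Information Processing Systems 24, 2011.

M. Abeille, D. Janz, and C. Pike-Burke. When and why randomised exploration works (in linear bandits). In Algorithmic Learning Theory, 2025. arXiv:2502.08870.

R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. IEEE Transactions on Information Theory, 48(3):569–579, 2002.

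K. Baumgärtner, L. Simpson, and M. Diehl. Gray-box optimization using optimism in the face of uncertainty. arXiv:2606.17726, 2026.

A. Ben Yahmed, M. Abeille, D. Janz, and C. Calauzènes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.

J. Cao, W. Qi, and Y. Zhang. Online facility location: Running stores on wheels with spatial demand learning. Les Cahiers du GERAD G-2025-45, 2025. Journal version: Manufacturing & Service Operations Management, doi:10.1287/msom.2024.1244. Our numbering and comparisons refer to the report.

V. Dani, T. P. Hayes, and S. M. Kakade. Stochastic linear optimization under bandit feedback. In Conference on Learning Theory, pages 355–366, 2008.

H. Flynn, D. Reeb, M. Kandemir, and J. Peters. Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures. arXiv:2309.14298, 2023.

G. Glaeser. Racine carrée d'une fonction différentiable. Annales de l'Institut Fourier, 13(2):203–210, 1963.

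S. Golden. Lower bounds for the Helmholtz function. Physical Review, 137:B1127–B1128, 1965.

A. Güçlü, S. Bose, and J. R. Birge. A unified optimism-agnostic framework for linear bandits over spherical action sets. arXiv:2609.32149, 2026.

J. Kirschner, A. Krause, M. Meziu, and M. Mutný. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.

J. G. Liao and A. Berg. Sharpening Jensen's inequality. The American Statistician, 73(3):278–281, 2019.

Y. Ouyang and C. F. Daganzo. Discretization and validation of the continuum approximation scheme for terminal system design. Transportation Science, 40(1):89–98, 2006.

P. Rusmevichientong and J. N. Tsitsiklis. Linearly parameterized bandits. Mathematics of Operations Research, 35(2):395–411, 2010.

C. J. Thompson. Inequality with applications in statistical mechanics. Journal of Mathematical Physics, 6(11):1812–1813, 1965.

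J. A. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 12(4):389–434, 2012.

J. Ville. Étude critique de la notion de collectif. Gauthier-Villars, 1939.
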